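# When Is Event-Triggered CSMA Optimal? A Sharp Second-Order Law for Decentralized Tracking of Many Wiener Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold triggering followed by carrier-sense multiple access (CSMA) is a standard design for decentralized status update. This paper determines when no other decentralized policy does better, to second order. We consider $N$ independent Wiener sources in finitely many classes, a channel that loses packets only through collisions, and a receiver that holds the last delivered sample. Let $a$ be the ratio of the contention slot to the packet length. As $N\to\infty$ and then $a\to0$, event-triggered CSMA exceeds the genie-aided tracking error by $m\sqrt{2a}(1+o(1))$, where $m$ is Whittle's index at the triggering threshold. We prove that this is the smallest excess over all decentralized policies if and only if, in every class, the elasticity of the index at the threshold is at least a universal constant $K^*$. A free-boundary problem defines $K^*$, and we show that $2.67<K^*<2.99$. The condition therefore holds for all convex error functions of at most exponential growth. In particular, the optimal normalized mean squared error is $(1+\sqrt{2a}+o(\sqrt a))/6$. Below $K^*$, adding polls based on the age of information is strictly better.

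## I. Introduction

Age of information (AoI) [2] measures how old the receiver's sample is, whereas a monitoring application cares about how wrong it is. The distinction matters for a Wiener source: at the same sampling rate, threshold sampling has one third of the mean squared error of periodic sampling [3], [4]. In a multiaccess network, however, periodic updates fit into a collision-free schedule. Threshold crossings are private and must contend for the channel.

Jiang, Zhou, Niu and Cheng [1] formulated sampling and scheduling as a single problem. They derived Whittle's index for random-walk sources with general error functions, and proposed that nodes whose index exceeds a threshold should contend by CSMA. Their simulations place this event-triggered scheme close to centralized index scheduling. Two questions remain. How much of the gap is unavoidable? And is a threshold followed by random access the right architecture?

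Work on these questions has concentrated on particular protocols. Event triggering over shared media is analyzed in [5]–[7], and centralized index policies for Gauss–Markov sources are given in [8]. Chen, Liao and Saeedi Bidokhti [9] combine thresholds with slotted ALOHA and also give a lower bound for source-oblivious policies. For AoI, [10] designs a carrier-sensing scheme with an $O(\sqrt a)$ optimality gap, and [11] emulates max-weight scheduling by CSMA.

For Poisson traffic, CSMA wastes about $\sqrt{2a}$ slots per packet [12, Sec. 4.4]. Converses for given arrival processes, such as Molle's [13], do not settle the tracking problem, because here the sampler designs the arrivals. It can make them predictable, and round robin wastes nothing. A converse must therefore determine how much accuracy predictability costs. Our contributions are as follows.

1) For Wiener sources and a last-sample receiver, we prove a converse over all decentralized policies, including those with arbitrary memory, collision resolution, polling and overhearing. For many nodes and short contention slots, it matches event-triggered CSMA to order $\sqrt a$ exactly when every index elasticity is at least $K^*$. This covers convex error functions, including the absolute and squared errors used in [1]. In all remaining cases we construct a better policy and determine the coefficient of $\sqrt a$ within a factor of $1.23$.

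2) The main tool is a sharp inequality for Brownian stopping times. To leading order, any set of small rewards for stopping at announced times is worth at most the sum of their stand-alone values. We combine this inequality with Molle's genie [13], which reveals two participants of each collision.

## II. System Model and Preliminaries

Node $n\in\{1,\dots,N\}$ observes a standard Wiener process $W_n$, and these processes are independent. Time is scaled so that a packet lasts $1/N$. Equivalently, each source has unit variance per packet time and errors are measured in units of $\sqrt N$.

At the start of each slot, every node decides whether to transmit. If none does, the slot lasts $a/N$, where $0<a\le1$. Otherwise it lasts $1/N$, and it is a success if exactly one node transmits and a collision if several do. All nodes learn the outcome. After a success, they also learn the sender and the packet, which contains the sender's current status and any other information it wishes to add.

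A *decentralized policy* is any measurable rule by which each node decides from its own past path, this public history, and private and common randomness. The receiver holds the last delivered status. Thus $e_n(t)=W_n(t)-W_n(t')$, where $t'$ is the start of node $n$'s last successful slot, or $0$ if there has been none.

### A. Tracking Error Metric

There are finitely many classes, and class $j$ has $\alpha_jN$ nodes, where $\alpha_j>0$. Its error function $\delta_j$ is nondecreasing, vanishes at $0$, and grows at most exponentially. The optimal decentralized error is

$$\Delta_N(a)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1{NT}\sum_{n=1}^N\mathbb E\int_0^T\delta_{j(n)}(|e_n(t)|)\,dt .$$

### B. Whittle's Index and the Genie-Aided Benchmark

The continuous version of the index in [1, Theorem 2] is

$$I_j(b)=\int_0^b(2x-b)\,\delta_j(x)\,dx .$$

We assume that there are $m>0$ and thresholds $b_j$ with

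$$I_j(b_j)=m,\qquad \sum_j\nu_j=1,\qquad \nu_j\triangleq\alpha_j/b_j^2,$$

and that $\delta_j$ is continuous at $b_j$. This holds, for example, if all $\delta_j$ are continuous and strictly increasing. These thresholds exactly fill the channel, and $\nu_j$ is the share of class $j$.

**Definition 1 (Index Elasticity).** With $g_j=b_j^{-1}\int_0^{b_j}\delta_j$, let

$$K_j\triangleq\frac{b_jI_j'(b_j)}{I_j(b_j)}=\frac{b_j^2(\delta_j(b_j)-g_j)}{m}.$$

Since $I_j$ is convex and $I_j(0)=0$, we have $K_j\ge1$. Define the *regret* of updating at error $x$ by

$$R_j(x)=1+\frac2m\int_0^{|x|}\!\int_0^y(\delta_j(z)-g_j)\,dz\,dy .$$

It decreases strictly from $1$ to $0$ on $[0,b_j]$ and increases afterwards. Near $|x|=b_j$ it equals $(K_j+o(1))(|x|/b_j-1)^2$. For a Wiener process $X$ from $0$ and a bounded stopping time $\tau$, Itô's formula gives

$$\mathbb E\int_0^\tau\delta_j(|X_t|)\,dt=g_j\mathbb E\tau-m+m\,\mathbb ER_j(X_\tau).\tag{1}$$

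Cut $[0,T]$ into *cycles* at each node's successes. Let $\Omega$ be the number of collisions plus $a$ times the number of idle slots. There are at most $NT+1-\Omega$ successes, so summing (1) over cycles yields

$$\sum_n\mathbb E\int_0^T\delta_{j(n)}(|e_n|)\,dt\ \ge\ NT\Delta_0+m\,\mathbb E\Big[\Omega+\sum_{\text{cycles}}R\Big]-m(N+1).\tag{2}$$

Here each regret is evaluated at the end of its cycle, and

$$\Delta_0\triangleq\sum_j\alpha_jg_j-m .$$

Inequality (2) also holds for a causal scheduler that sees every source. Such a scheduler attains $\Delta_0$ as $N\to\infty$, by Lemma 5 below with contention removed. Thus $\Delta_0$ is the genie-aided benchmark. A decentralized policy pays extra through wasted channel time, through regret, or through both.

## III. The Value of Polling a Wiener Source

Consider one node, and rescale space and time so that its threshold is $1$. Write $R$ and $K$ for its regret and elasticity. Put $R^{\rm in}(x)=R(x)\mathbb 1_{\{|x|<1\}}$ and $A_t=\int_0^t\mathbb 1_{\{|X_u|>1\}}du$. Since $R''/2\ge K$ outside $[-1,1]$, every bounded stopping time satisfies

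$$\mathbb ER(X_\tau)\ge\mathbb E\big[R^{\rm in}(X_\tau)+KA_\tau\big].\tag{3}$$

Let $\zeta$ be the exit time of $X$ from $(-1,1)$, with density $f$ and survival function $\bar F$. The product expansion of $\mathbb Ee^{-\lambda\zeta}=1/\cosh\sqrt{2\lambda}$ shows that $\zeta$ is a sum of independent exponentials with rates $(2k-1)^2\pi^2/8$. Hence

$$f(u)\le\frac{\pi^2}8\bar F(u),\qquad \lim_{u\to\infty}\frac{f(u)}{\bar F(u)}=\frac{\pi^2}8 .\tag{4}$$

### A. A Single Poll

A poll is a slot reserved for one node. An update sent in it avoids contention, so the node may send slightly early or wait slightly past its threshold.

Near the threshold, this is an optimal stopping problem. Let $B$ be a Wiener process representing $|X|-1$, and write $x_-=\max(-x,0)$. For a terminal reward $\psi\ge0$, define

$$\mathcal T_t\psi(x)=\sup_\tau\mathbb E_x\big[\psi(B_t)\mathbb 1_{\{\tau\ge t\}}-\tau\wedge t\big].$$

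**Definition 2 (Critical Elasticity).** Let $V(t,\cdot)=\mathcal T_t(1\vee x_-^2)$, and set

$$\Gamma\triangleq\frac12+\int_0^\infty V(t,0)\,dt,\qquad K^*\triangleq\frac{\pi^2}4\Gamma .$$

The function $V$ solves the oxygen-consumption free-boundary equation of Crank and Gupta [14].

> **Theorem 1 (Size of the Critical Elasticity).** We have $1.083<\Gamma<1.21$. Consequently, $2.67<K^*<2.99$.

*Proof:* See Appendix A. ∎

**Remark 1.** The following calculation motivates $K^*$. A poll at age $u$ saves the contention overhead $\theta=\sqrt{2a}$ if it is used. Net of regret, this option is worth about $\Gamma f(u)\theta^2/K$. The poll costs about $a\bar F(u)=\bar F(u)\theta^2/2$. By (4), it is profitable at some age exactly when $K<K^*$. □

### B. Many Polls

Polls could reinforce one another, since a node that waits for one poll and drifts back may use the next. The following theorem shows that this gives no further gain.

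> **Theorem 2 (Polls Do Not Reinforce One Another).** For every $\varepsilon>0$ there is $\theta_0>0$, depending only on $\varepsilon$ and $R$, with the following property. Take finitely many distinct ages $u_i$ and rewards $r_i\in[0,\theta_0]$. Put $r(u_i)=r_i$ and $r=0$ elsewhere. Then every bounded stopping time $\sigma$ satisfies
> $$\mathbb E\Big[\big(r(\sigma)-R^{\rm in}(X_\sigma)\big)_+-KA_\sigma\Big]\le\sum_i\Big(\frac{\Gamma f(u_i)}K+\varepsilon\Big)r_i^2 .$$

*Proof:* We add the polls one at a time, backwards in time. The square root of the value function stays $1$-Lipschitz, which places each new continuation region inside a translate of the single-poll region. The details are in Appendix B. ∎

## IV. Fundamental Limits of Decentralized Status Update

We measure the price of decentralization by

$$\kappa^-=\liminf_{a\to0}\frac{\inf_N\Delta_N(a)-\Delta_0}{m\sqrt{2a}},\qquad \kappa^+=\limsup_{a\to0}\frac{\limsup_N\Delta_N(a)-\Delta_0}{m\sqrt{2a}} .$$

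A lower bound on $\kappa^-$ thus applies uniformly in the network size.

### A. A Converse for All Policies

> **Theorem 3 (Converse).** In the model of Section II,
> $$\kappa^-\ge\sum_j\nu_j\min\Big\{1,\sqrt{K_j/K^*}\Big\}.$$

*Proof:* A genie makes the undisclosed nodes conditionally independent. We charge wasted channel time to individual updates, with a discount for predictable ones. Theorem 2 bounds the discounts in terms of regret. See Appendix C. ∎

### B. Achievability

By *event-triggered CSMA* we mean the following version of the architecture in [1]. A node is triggered when its source has moved by a fixed threshold since its previous trigger. Nodes triggered during one short frame contend during the next, using random backoff.

> **Theorem 4 (Achievability).** In the model of Section II:
>
> (i) Event-triggered CSMA attains $\Delta_0+m\sqrt{2a}(1+o(1))$ as $N\to\infty$ and then $a\to0$.
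>
> (ii) We have $\kappa^+\le\sum_j\nu_j\min\{1,\sqrt{K_j/2}\}$.
>
> (iii) If $K_j<K^*$ for some $j$, then $\kappa^+<1$.

*Proof:* Part (ii) replaces contention by frequent polling in the classes with $K_j<2$. Part (iii) retains contention and also polls nodes of large age. See Appendix D. ∎

> **Corollary 1 (Exact Range of the Square-Root Law).** We have $\kappa^-=\kappa^+=1$ if and only if $K_j\ge K^*$ for every class. This holds in particular when every $\delta_j$ is convex. In all cases, $\kappa^+\le1.23\,\kappa^-$.

*Proof:* The equivalence follows from Theorems 3 and 4. If $\delta_j$ is convex, then $I_j''(b)/b=\delta_j'(b)$ is nondecreasing. Since $I_j(0)=I_j'(0)=0$, so is $I_j(b)/b^3$. Thus $K_j\ge3>K^*$ by Theorem 1. Finally, the bounds in Theorems 3 and 4(ii) differ by a factor of at most $\sqrt{K^*/2}<1.23$. ∎

## V. Case Study: Common Error Functions

For a single class, $b=1$. Corollary 1 gives the following results.

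| $\delta(x)$ | $\Delta_0$ | $m$ | $K$ | Is $\Delta_0+m\sqrt{2a}$ optimal to order $\sqrt a$? |
|---|---|---|---|---|
| $x^2$ | $1/6$ | $1/6$ | $4$ | Yes |
| $x$ | $1/3$ | $1/6$ | $3$ | Yes |
| $\sqrt x$ | $8/15$ | $2/15$ | $5/2$ | No |
| $x^p$, $p>0$ | $\frac2{(p+1)(p+2)}$ | $\frac p{(p+1)(p+2)}$ | $p+2$ | Iff $p\ge K^*-2$ |
| $\mathbb 1_{\{x\ge d\}}$, $0<d<1$ | $(1-d)^2$ | $d(1-d)$ | $\frac1{1-d}$ | Iff $d\ge1-1/K^*$ |

For sources with unit variance per packet time, the optimal mean squared error is therefore $\frac N6(1+\sqrt{2a}+o(\sqrt a))$ in the stated order of limits. Round robin gives $N/2$. For power-law errors, the transition occurs at an exponent between $0.67$ and $0.99$.

## VI. Conclusions

For many Wiener sources, a last-sample receiver and short contention slots, Whittle's index determines both the price of decentralization and the suitability of CSMA. Its value sets the scale $m\sqrt{2a}$ of the loss, and its elasticity decides whether any policy can reduce that loss at leading order. We have not determined the exact coefficient below $K^*$ or the optimum at fixed $a$. Receivers that adjust their estimates using silence or collisions lie outside our model.

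## Appendix A: Proof of Theorem 1

We use the following standard facts [15], [16] for continuous $\psi\ge0$ of at most quadratic growth.

- The operators $\mathcal T_t$ form a monotone semigroup, and $u(t,x)=\mathcal T_t\psi(x)$ is continuous.
- The process $u(t-t',B_{t'})-t'$ is a supermartingale. It is a martingale until $u$ first vanishes, and stopping then is optimal.
- For $t>0$, the function $u$ is a strong solution of $u_t=\frac12u_{xx}-\mathbb 1_{\{u>0\}}$.

Each $q_c(x)=(c-x)_+^2$ is a fixed point of $\mathcal T_t$. Let $\mathcal V$ be the set of nonincreasing $\psi\ge0$ for which $\sqrt\psi$ is $1$-Lipschitz. It is closed under maxima and minima.

**Lemma 1.** $\mathcal T_t$ maps $\mathcal V$ into itself.

*Proof:* We use a probabilistic form of Sturm's zero-counting argument [17]. Monotonicity in $x$ follows by translating paths. If the Lipschitz property fails, there are $c$ and $x<x'$ such that $d=u-q_c$ is positive at $(t,x)$ and negative at $(t,x')$.

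While $d>0$ we have $u>0$, so $d(t-t',B_{t'})$ is a submartingale. Hence some continuous path from $x$ keeps $d>0$ through the terminal time. While $d<0$ we have $q_c>0$, so the same process is a supermartingale. Hence some continuous path from $x'$ keeps $d<0$.

These paths cannot meet. Their endpoints $y<y'$ satisfy $y+\sqrt{\psi(y)}>c>y'+\sqrt{\psi(y')}$, which contradicts $\psi\in\mathcal V$. ∎

*Step 1: a formula for $\Gamma$.* Let $Z$ be standard normal, with density $\varphi$ and tail $Q$. For $t\le1$ it is optimal not to stop, so

$$V(t,x)=1-t+\mathbb E\big((x+\sqrt tZ)_-^2-1\big)_+ .$$

Put $v=V(1,\cdot)$ and $\bar v(x)=\int_x^\infty v$. With $\varphi$ and $Q$ evaluated at $1+x$,

$$v=(1-x)\varphi+x^2Q,\qquad \bar v=\frac{(x^2-x)\varphi+(2-x^3)Q}3,$$

$$\int_x^\infty\bar v=\frac{(6+x^2-x^3)\varphi+(x^4-8x-6)Q}{12}.\tag{5}$$

Testing the heat equation for $V-(1-t)$ against $2x_+$ gives

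$$\int_0^1V(t,0)\,dt=\frac12+\int_0^\infty2xv\,dx=\frac12+\varphi(1)-Q(1).\tag{6}$$

This proves $\Gamma>1.083$.

For $t>1$, let $s(t)=\inf\{x:V(t,x)=0\}\ge0$. If $s(t)$ is finite, Lemma 1 gives $V(t,\cdot)\le q_{s(t)}$. This inequality persists at later times, so $s$ is nonincreasing.

The function $w=V-x_-^2$ lies in $[0,1]$ and solves $w_t=\frac12w_{xx}-\mathbb 1_{\{0<x<s(t)\}}$. For $t\ge1$ it is dominated by the heat flow of $w(1,\cdot)$, which has Gaussian tails and integral $2/3$. Therefore

$$\int_1^ts=\frac23-\int_{\mathbb R}w(t,x)\,dx.\tag{7}$$

In particular, $s(t)\le2/(3(t-1))$. Moreover,

$$\frac d{dt}\int2x_+w\,dx=V(t,0)-s(t)^2,\qquad \int2x_+w\,dx\le s(t)^4/6\to0 .$$

Together with (6), this yields

$$\Gamma=1+\int_1^\infty s^2=1+2\int_0^\infty U(c)\,dc,\qquad U(c)\triangleq\int_1^\infty(s-c)_+ .\tag{8}$$

The function $U$ is convex.

*Step 2: small $c$.* Let $f_y(t)=y(2\pi t^3)^{-1/2}e^{-y^2/2t}$ for $t>0$, and $f_y(t)=0$ otherwise. The heat kernel killed at $0$ is $k_t(y,z)=\int_{|y-z|}^{y+z}f_{y'}(t)\,dy'$. Since $w$ solves the heat equation on $x<0$,

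$$w(t,-y)=\int_0^1(1-z^2)k_t(y,z)\,dz+\int_0^tf_y(t-t')V(t',0)\,dt'.\tag{9}$$

Integrate over $y>0$, using $V(t',0)\ge(1-t')_+$ and

$$\int_0^\infty k_t(y,z)\,dy\ge\frac{2z-z^3/(3t)}{\sqrt{2\pi t}},\qquad \int_0^\infty f_y(t-t')\,dy\ge\frac{1+t'/(2t)}{\sqrt{2\pi t}}.$$

For $t\ge1$, we obtain

$$\int w(t,x)\,dx\ge\frac{1-\frac1{36t}+\frac1{12t}}{\sqrt{2\pi t}}\ge\frac1{\sqrt{2\pi t}} .$$

Since $s$ is nonincreasing, $U(c)=\sup_t\int_1^t(s-c)$. By (7) and the arithmetic–geometric mean inequality,

$$U(c)\le\frac23+c-3\Big(\frac c{8\pi}\Big)^{1/3}.$$

Thus $U(0.064)\le0.3211$ and $\int_0^{0.064}U\le0.0251$.

*Step 3: larger $c$.* Let $t_c=\inf\{t>1:s(t)\le c\}$. On $(1,t_c)$, the function $D=V-q_c$ solves $D_t=\frac12D_{xx}-\mathbb 1_{\{c<x<s(t)\}}$. Let $h(t,x)$ be the probability that $B$, started at $x$, visits $[c,\infty)$ within time $t_c-t$. Integration by parts gives

$$\frac d{dt}\int hD\,dx=-\frac12h_x(t,c-)D(t,c)-(s(t)-c)\le-(s(t)-c).$$

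At $t_c$ the integral vanishes. With $\gamma(z)=v(c-z)-z^2$ and $\sigma=\sqrt{t_c-1}$, it follows that

$$U(c)\le\bar v(c)+\mathbb E\int_0^{\sigma|Z|}\gamma(z)\,dz.\tag{10}$$

Let $z_c$ be the first zero of $\gamma$. By Lemma 1, $\gamma\le0$ beyond $z_c$. Put

$$G_c=\int_0^{z_c}\gamma=\bar v(c-z_c)-\bar v(c)-z_c^3/3 .$$

We claim that

$$z_c\le1+c\ \text{ and }\ G_c\le cz_c^2\quad\Longrightarrow\quad U(c)\le\bar v(c)+\frac2\pi G_c.\tag{11}$$

Indeed, $v''(x)=2(Q+\varphi)(1+x)$. Hence $\gamma$ is concave up to a point beyond $1+c$ and convex afterwards, and $\gamma'\to-2c$. Let $\ell(z)=2G_c(z_c-z)/z_c^2$.

On $[0,z_c]$, the difference $\gamma-\ell$ is concave, vanishes at $z_c$ and has integral zero. It is therefore first nonpositive and then nonnegative. Beyond $z_c$ we have $\gamma'\le\max\{\gamma'(z_c),-2c\}\le\ell'$. Thus $\int_0^z\gamma\le\int_0^z\ell$ for every $z$. The expectation in (10) is then at most

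$$\frac{2G_c}{z_c^2}\Big(z_c\sigma\sqrt{2/\pi}-\frac{\sigma^2}2\Big)\le\frac2\pi G_c,$$

which proves (11).

Formulas (5) give the following values. Each column satisfies the hypotheses of (11), and the last row is rounded upward.

| $c$ | 0.2 | 0.3 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $z_c$ | 0.950 | 0.739 | 0.484 | 0.304 | 0.196 |
| $\bar v(c)$ | 0.06605 | 0.05167 | 0.03096 | 0.01568 | 0.00758 |
| $G_c$ | 0.1413 | 0.0853 | 0.0332 | 0.0106 | 0.0034 |
| $U(c)\le$ | 0.1561 | 0.1061 | 0.0522 | 0.0225 | 0.0098 |

By convexity, the trapezoidal rule gives $\int_{0.064}^1U\le0.0749$. For $c\ge1$ we have $z_c<0.2$, so (10) gives $U(c)\le\bar v(c-0.2)$. Hence $\int_1^\infty U\le\int_{0.8}^\infty\bar v<0.0045$.

In total $\int_0^\infty U<0.105$, and (8) gives $\Gamma<1.21$. ∎

## Appendix B: Proof of Theorem 2

We first treat a half-line, and then pass to the interval.

**Lemma 2.** Fix $y,\varepsilon>0$. Let $B_0=-y$ and $A^B_t=\int_0^t\mathbb 1_{\{B_u>0\}}du$. If $\theta$ is small enough, then for all times $0<t_1<\dots<t_M$, rewards $r(t_k)=r_k\in[0,\theta]$ with $r=0$ elsewhere, and bounded stopping times $\tau$,

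$$\mathbb E\big[(r(\tau)-(B_\tau)_-^2)_+-(1+\varepsilon)A^B_\tau\big]\le\sum_k(\Gamma f_y(t_k)+\varepsilon)r_k^2 .$$

*Proof:* Brownian scaling gives

$$w_r(t,x)\triangleq\mathcal T_t(r\vee q_0)(x)-q_0(x)=r\,w(t/r,x/\sqrt r).$$

The function $f_{y'}(t)$ is bounded and uniformly continuous on $y'\ge y/2$, and $V(\cdot,0)$ is integrable. So (9) implies

$$w_r(t,-y')=r^2(\Gamma f_{y'}(t)+o(1))\quad\text{as }r\to0,\tag{12}$$

uniformly in $t>0$ and $y'\ge y$.

*Adding one reward.* Put $c_0=\theta^{1/4}$, and let $\psi\in\mathcal V$ satisfy $q_0\le\psi\le q_{c_0}$. The function $H(r)=\mathcal T_t(\psi\vee r)(-y)$ is convex and $1$-Lipschitz. Let $E$ be the event that the optimal rule for $\psi\vee r$ survives to time $t$ and $\psi(B_t)<r$. Using this rule for smaller rewards shows that $H'(r-)\le\mathbb P(E)$.

Write $\{\psi<r\}=(x_r,\infty)$ and $c=x_r+\sqrt r$. Then $0\le c\le c_0$. The Lipschitz property gives the comparison

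$$\psi\vee r\le q_c\vee r .$$

On $E$, the optimal rule for $q_c\vee r$ therefore also survives, and $q_c(B_t)<r$. Using that rule with the reward raised to $(1+\eta)r$ gives

$$\eta r\,\mathbb P(E)\le w_{(1+\eta)r}(t,-y-c)-w_r(t,-y-c).$$

Apply (12), choosing first $\eta$ and then $\theta$ small. We obtain $H'(r-)\le2r(\Gamma f_y(t)+\varepsilon)$. Hence, uniformly in $\psi$, $t$ and $r\le\theta$,

$$\mathcal T_t(\psi\vee r)(-y)-\mathcal T_t\psi(-y)\le(\Gamma f_y(t)+\varepsilon)r^2.\tag{13}$$

*Backward induction.* Put $t_0=0$ and define

$$\psi_M=q_0,\qquad \hat\psi_k=(\psi_k\vee r_k)\wedge q_{c_0},\qquad \psi_{k-1}=\mathcal T_{t_k-t_{k-1}}\hat\psi_k .$$

By Lemma 1, all these functions belong to $\mathcal V$ and lie between $q_0$ and $q_{c_0}$. Since $\mathcal T_{t_{k-1}}\psi_{k-1}\le\mathcal T_{t_k}(\psi_k\vee r_k)$, inequality (13) telescopes to

$$\psi_0(-y)-y^2\le\sum_k(\Gamma f_y(t_k)+\varepsilon)r_k^2 .$$

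Let $u(t,\cdot)=\mathcal T_{t_k-t}\hat\psi_k$ on $(t_{k-1},t_k]$, with $u(0,\cdot)=\psi_0$ and $u=q_0$ after $t_M$. Then $u(t,B_t)-t$ is a supermartingale, and $q_0(B_t)-t+A_t^B$ is a martingale. Hence $(u-q_0)(t,B_t)-A^B_t$ is a supermartingale.

Moreover, $u\ge q_0$, and $u(t_k,x)\ge r_k$ for $x\le c_0-\sqrt\theta$. Optional stopping gives

$$\mathbb E\big[(r(\tau)-(B_\tau)_-^2)_+-A^B_\tau\big]\le\psi_0(-y)-y^2+\theta\,\mathbb P(B_\tau>c_0-\sqrt\theta).$$

Since $\mathbb E(B_\tau)_+^2=\mathbb EA^B_\tau$, the last term is at most $\varepsilon\mathbb EA^B_\tau$ for small $\theta$. ∎

*Passage to the interval.* We may assume $\mathbb EA_\sigma\le\theta_0$, since otherwise the left side in Theorem 2 is negative. Put $K'=K/(1+\varepsilon)$. Choose $\eta<1/2$ so that $R(x)\ge K'(1-x)^2$ on $[1-\eta,1]$, and take $y<\eta/2$.

Let $T_1$ be the first time $|X|$ reaches $1-y$. Let $T_l'$ be the first time after $T_l$ that it reaches $1-\eta$, and let $T_{l+1}$ be its next visit to $1-y$. On $[T_l,T_l']$, the process $|X|-1$ is a Wiener process started at $-y$.

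Only these intervals contribute to $A$. If $\theta_0<R(1-y)$, the positive-part term also vanishes outside them. Apply Lemma 2 conditionally at each $T_l<\sigma$, with rewards $r_i/K'$ and stopping time $\sigma\wedge T_l'$. The left side in Theorem 2 is at most

$$\frac1{K'}\sum_ir_i^2\ \mathbb E\sum_l\mathbb 1_{\{T_l<\sigma\}}\big(\Gamma f_y(u_i-T_l)+\varepsilon\big).\tag{14}$$

The time $T_1$ has the law of $(1-y)^2\zeta$, and $f_y$ is an approximate identity. Thus $\mathbb Ef_y(u-T_1)\to f(u)$ uniformly in $u$ as $y\to0$.

For $l\ge2$, the conditional density of $T_l$ given the past at $T_{l-1}'$ is at most a sum of two one-sided hitting densities. It is therefore at most $C/\eta^2$. These terms contribute at most $(C\Gamma/\eta^2+\varepsilon)\mathbb E\#\{l:T_l'<\sigma\}$ to the expectation in (14). Doob's downcrossing inequality gives

$$\mathbb E\#\{l:T_l'<\sigma\}\le\frac{\mathbb E(|X_\sigma|-1+y)_+}{\eta-y}\le\frac{2(y+\sqrt{\theta_0})}\eta ,$$

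where we used $\mathbb E(|X_\sigma|-1)_+^2=\mathbb EA_\sigma$. Choose $y$ and then $\theta_0$ small. The coefficient of $r_i^2$ in (14) becomes at most $\Gamma f(u_i)/K+O(\varepsilon)$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We bound the finite-horizon error uniformly over policies. By conditioning on all random seeds, we may assume that the policy is deterministic. For small $a$, put

$$\chi=a^{1/4},\qquad\beta=1-2\chi,\qquad\theta=\sqrt{2a\beta}.$$

*Step 1: the genie.* Each node starts each cycle *hidden*, and may later become *exposed*. In every slot, the genie first reveals the paths of the exposed nodes up to the present. It then asks the hidden nodes, in index order, whether they transmit, and stops once two have answered yes. It reveals the paths of those that answered yes. If the slot is a collision, they become exposed.

The genie's transcript determines the public history, because a hidden node goes unasked only when the slot is already a collision. Each disclosure concerns one node, selected by the earlier transcript. By induction, the paths remain conditionally independent. A hidden node's increment in its current cycle has the Wiener law conditioned on its negative answers in that cycle.

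*Step 2: charging the wasted time.* Let $h_n$ be the conditional probability that hidden node $n$ transmits, just before the questioning starts. Charge $\chi$ for each exposure. Charge a success of hidden node $n$ the amount $C(h_n)$, where

$$C(h)=\min_{0\le r\le\theta}\Big[\theta-r+\frac{r^2(1-h)}{2\beta h}\Big].$$

**Lemma 3.** The expected total charge is at most $\mathbb E\Omega$.

*Proof:* Consider one slot. If an exposed node transmits, charges arise only in a collision, and they total at most $2\chi\le1$.

Otherwise, let $P_0$ and $P_2$ be the conditional probabilities of an idle slot and a collision. Let $\pi_n$ be the conditional probability that node $n$ succeeds. We need

$$\sum_n\pi_nC(h_n)\le aP_0+\beta P_2 .$$

If some $h_n=1$, the left side is zero. Otherwise put $o_n=h_n/(1-h_n)$, so that $\pi_n=P_0o_n$ and $P_2\ge P_0\sum_{n<n'}o_no_{n'}$. Let $\tilde o_n=\min(o_n,\theta/\beta)$ and $G=\sum_n\tilde o_n$. Choosing $r=\beta\tilde o_n$ gives

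$$\sum_no_nC(h_n)\le\theta G-\frac\beta2\sum_n\tilde o_n^2=\theta G-\frac\beta2G^2+\beta\sum_{n<n'}\tilde o_n\tilde o_{n'}\le a+\beta\frac{P_2}{P_0}.\qquad∎$$

Also charge $\chi$ to a cycle that reaches $T$ without a positive answer. This adds at most $\chi N$.

*Step 3: isolating a cycle.* Fix a cycle of node $n$. Condition on the entire paths of the other nodes and on $W_n$ up to the start of the cycle. The increment $X$ of $W_n$ is still a Wiener process, and the cycle length $\tau$ is a bounded stopping time.

As long as node $n$ answers no, the transcript is determined by the conditioning. The ages $u_1<u_2<\cdots$ at which it is asked are therefore deterministic. So is the set $\mathcal I$ of indices at which a positive answer would be a success.

Let $\sigma\le\tau$ be the age of its first positive answer, with $\sigma=\tau$ if there is none. Put $p_i=\mathbb P(\sigma=u_i)$ and $S_i=\mathbb P(\sigma>u_i)$. By Step 1, the value of $h_n$ at age $u_i$ is $p_i/(p_i+S_i)$. On the event $E=\{\sigma=u_i\text{ for some }i\in\mathcal I\}$ we have $\tau=\sigma$. Outside $E$, the charge is $\chi$.

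Rescale so that the threshold is $1$, and let $\kappa=\min\{1,\sqrt{K/K^*}\}$.

**Lemma 4.** Uniformly over all such cycles, as $a\to0$,

$$\mathbb E[\text{charge}+R(X_\tau)]\ge(\kappa-o(1))\,\theta\,\mathbb E\tau .$$

*Proof:* Put $\rho=\mathbb ER(X_\tau)$. Since $R(x)\ge(|x|-1)_+^2$, we have $\mathbb E\tau=\mathbb EX_\tau^2\le(1+\sqrt\rho)^2$. If $\rho\ge\sqrt\theta$, the regret alone exceeds $\theta\mathbb E\tau$ for small $\theta$. We may thus assume $\rho<\sqrt\theta$, so that $\mathbb E\tau\le1+o(1)$. We may also assume $\mathbb P(E^c)<\theta/\chi$, since otherwise the expected charge is at least $\theta$.

For $0<y<1$, stopping by age $u$ requires $E^c$, or a success with $|X_\sigma|<1-y$, or a visit of $|X|$ to $1-y$ by age $u$. Hence

$$\mathbb P(\sigma>u)\ge\bar F\big(u/(1-y)^2\big)-\theta/\chi-\sqrt\theta/R(1-y).$$

Letting $y\to0$ slowly gives $S_i\ge\bar F(u_i)-o(1)$, uniformly in $i$.

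Let $r_i$ attain the minimum defining the charge at $u_i$. Since $\chi\ge\theta$ and $\beta\le1$,

$$\mathbb E[\text{charge}]\ge\theta-\sum_{i\in\mathcal I}\big(p_ir_i-S_ir_i^2/2\big).\tag{15}$$

For any $r_i'\in[0,\theta]$, inequalities (3) and (4) and Theorem 2 give

$$\rho\ge\mathbb E\big[R^{\rm in}(X_\sigma)\mathbb 1_E+KA_\sigma\big]\ge\sum_{i\in\mathcal I}\Big[p_ir_i'-\Big(\frac{S_i}{2\kappa^2}+o(1)\Big)r_i'^2\Big].\tag{16}$$

Fix $0<\kappa'<\kappa$ and $\eta>0$. Add (15) and (16), with the following choices.

- If $S_i\ge\eta$, take $r_i'=(r_i-(1-\kappa')\theta)_+\le\kappa'r_i$. For small $a$, the quadratic term in (16) is at most $S_ir_i^2/2$. The net loss at this index is at most $(1-\kappa')\theta p_i$.
- At the first $i\in\mathcal I$ with $S_i<\eta$, take $r_i'=r_i$. The loss is $O(\theta^2)$.
- At later indices, take $r_i'=0$. Their total probability is less than $\eta$, so the loss is at most $\eta\theta$.

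The sum is at least $(\kappa'-\eta)\theta-O(\theta^2)$. Let $\kappa'\uparrow\kappa$ and $\eta\downarrow0$. ∎

Undoing the scaling replaces $\mathbb E\tau$ by $\mathbb E\tau/b_j^2$. Each node's cycle lengths sum to $T$, so Lemmas 3 and 4 give

$$\mathbb E\Big[\Omega+\sum_{\text{cycles}}R\Big]\ge NT\theta\sum_j\nu_j\Big(\min\{1,\sqrt{K_j/K^*}\}-o(1)\Big)-\chi N .$$

Insert this in (2) and let $T\to\infty$. The $o(1)$ term does not depend on $N$ or the policy, and $\theta\sim\sqrt{2a}$. ∎

## Appendix D: Proof of Theorem 4

In this appendix, put $\theta=\sqrt{2a}$ and

$$\omega=\frac{a+e^\theta-1-\theta}\theta,\qquad\text{so that}\quad\theta\le\omega=\theta+O(a).$$

A *trigger rule* consists of a stopping time $\tau>0$ and a set of poll ages, uniformly separated from one another and from $0$. We require that $\tau$ have an exponential tail and that $\sup_{t\le\tau}|X_t|$ have all exponential moments. Identity (1) then extends to $\tau$. A node restarts the rule at every trigger, regardless of delivery. The rule's *overhead* is

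$$\omega\,\mathbb P(\tau\text{ is not a poll age})+a\,\mathbb E\#\{\text{poll ages}\le\tau\}.$$

**Lemma 5.** Let class $j$ use a trigger rule $\tau_j$ with overhead $\omega_j$. If $\sum_j\alpha_j(1+\omega_j)/\mathbb E\tau_j<1$, then

$$\limsup_N\Delta_N(a)\le\sum_j\frac{\alpha_j}{\mathbb E\tau_j}\,\mathbb E\int_0^{\tau_j}\delta_j(|X_t|)\,dt .$$

*Proof:* Alternate a round-robin phase of length $1$ with a working phase of length $T_0$. At the start of each working phase, common randomness supplies each node with an independent fictitious past that makes its trigger process stationary. Divide the phase into frames of length $L=N^{-1/2}$.

Each frame serves the triggers of the preceding frame. Nodes triggered outside poll ages contend first and report their trigger times. Every other node that reached a poll age then receives a reserved slot, which it uses if it was triggered. As long as all triggers are served, the public history determines this list. Unfinished work is abandoned at the end of the frame.

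By stationarity and Chernoff's bound, the numbers of contenders, polls and poll responses exceed $NL$ times their respective rates by at most $\varepsilon NL$. The exceptional probability is $e^{-c\sqrt N}$ per frame, for some $c>0$.

Let $x$, of order $\sqrt N$, be the resulting bound on the number of contenders. Put $x_i=x(1-e^{-\theta}+\varepsilon)^i$. In round $i=0,1,\dots$, each remaining contender picks one of $\lceil x_i/\theta\rceil$ slots uniformly. If at most $x_i$ contenders enter, the bounded-differences inequality [18] shows that at most $x_{i+1}$ remain, and that the round lasts at most

$$(1+\varepsilon)\frac{x_i}\theta\big(ae^{-\theta}+1-e^{-\theta}\big)$$

packet times, except with probability $e^{-cx_i}$.

Once $x_i\le x^{2/3}$, use twelve rounds of $\lceil x^{5/6}\rceil$ slots. Some contender remains with probability at most $x^{2/3}x^{-2}$. The total duration is at most $(1+\omega+O(\varepsilon))x$ packet times.

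For small $\varepsilon$, the load condition makes all this work fit in a frame. A union bound over $O(\sqrt N)$ frames shows that, with probability tending to one, every frame serves all triggers of the preceding frame.

Let $\bar e(t)$ be the increment since a node's last trigger. At each fixed time after its first trigger, $e(t)-\bar e(t)\to0$ in probability. The stationary law of $\bar e$ has no atoms, so the same convergence holds after applying $\delta_j$. The round-robin phases bound $|e(t)|$ by a Brownian oscillation over time $T_0+3$, which gives uniform integrability.

The round-robin phase and the time before the first trigger have limiting cost $O(1)$, independently of $T_0$. The renewal-reward formula, followed by $T_0\to\infty$, completes the proof. ∎

*Calibration.* Each rule below is designed for threshold $1$, and has overhead $\omega_j=O(\theta)$ and variance $v_j\triangleq\operatorname{Var}|X_\tau|=O(\theta)$. Gaussian tail bounds also give

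$$\mathbb E\big[e^{C|X_\tau|};\ \big||X_\tau|-1\big|>\eta\big]=o(a)\qquad\text{for all fixed }C,\eta>0 .$$

Put $\lambda=1+\sum_j\nu_j\omega_j+a$, and apply Brownian scaling so that $\mathbb E\tau_j=\lambda b_j^2$. This leaves the overhead unchanged and satisfies the load condition.

Since $\mathbb EX_{\tau_j}^2=\mathbb E\tau_j$, the rescaled rule has $\mathbb E|X_{\tau_j}|/b_j=1+O(\theta)$. Therefore $\mathbb ER_j(X_{\tau_j})=K_jv_j+o(\theta)$. Lemma 5 and (1) yield

$$\limsup_N\Delta_N(a)\le\Delta_0+m\sum_j\nu_j(\omega_j+K_jv_j)+o(\theta).\tag{17}$$

*Part (i).* Take $\tau=\zeta$ with no polls. Then $\omega_j=\omega$ and $v_j=0$.

*Part (ii).* Use poll ages $h,2h,\dots$, and stop at the first one with $|X|\ge1$. The overhead is $(1+o(1))a/h$.

The overshoot divided by $\sqrt h$ is stochastically dominated by $|Z|$. By the renewal theorem, it converges to the stationary overshoot of a standard Gaussian walk. That law has variance $1/4$ [19]. Indeed, the Wiener–Hopf factorization gives $(1-e^{-z^2/2})/(z^2/2)$ for the squared modulus of its characteristic function.

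Thus $v_j=(1+o(1))h/4$. Choosing $h=2\sqrt{a/K_j}$ gives $\omega_j+K_jv_j=(1+o(1))\sqrt{aK_j}$. Use the better of this rule and the threshold rule in each class.

*Part (iii).* Let $K=K_j<K^*$. By (4), we can choose $u_0\ge2$ such that

$$\Gamma f(u)/K>\bar F(u)/2\qquad\text{on }[u_0,u_0+1].\tag{18}$$

Put $r=\theta/K$, fix a large $M$, and place polls at the ages $u_k=u_0+2kMr$ in this interval.

During $[u_k-Mr,u_k)$, apply to $|X|-1$ the optimal stopping rule for $\mathcal T_{Mr}(r\vee q_0)$. At $u_k$, trigger if $|X|\ge1-\sqrt r$. Outside these windows, trigger when $|X|=1$.

Consider the payoff

$$Y=r\,\mathbb 1_{\{\tau\text{ is a poll age}\}}-(|X_\tau|-1)^2 .$$

It vanishes outside the windows. A node entering a window at distance $y$ from the threshold collects there an expected payoff $w_r(Mr,-y)\ge0$. This is exact up to an exponentially small error from paths that cross the interval within one window. In particular, $\mathbb E(|X_\tau|-1)^2=O(r)$, as calibration requires.

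It remains to bound the density of nodes entering window $k$. The process $1-|X|$, killed at $0$, has kernel

$$p_t(z,y)=2\sum_{l\ge1}\sin(\mu_lz)\sin(\mu_ly)e^{-\mu_l^2t/2},\qquad\mu_l=(2l-1)\pi/2 .$$

Thus $p_t(z,y)\le Czy\,t^{-3/2}$. Also, $p_u(1,y)=2f(u)y+O(y^3)$ uniformly on $[u_0-1,u_0+1]$.

A path that stays inside $(-1,1)$ can be triggered only at a poll, and then only within $\sqrt r$ of the threshold. The entering density is therefore at least

$$p_{u_k-Mr}(1,y)-\sum_{i<k}\int_0^{\sqrt r}p_{u_i}(1,z)\,p_{u_k-Mr-u_i}(z,y)\,dz\ \ge\ p_{u_k-Mr}(1,y)-C'M^{-3/2}y .$$

By (9),

$$\int_0^\infty2y\,w_r(Mr,-y)\,dy=r^2\Gamma_M,\qquad\Gamma_M=\frac12+\int_0^MV(t,0)\,dt\ \uparrow\ \Gamma .$$

Window $k$ thus contributes at least $\theta^2\Gamma_M(f(u_k)-C'M^{-3/2}-o(1))/K$ to $K\,\mathbb EY$.

For each fixed $\eta>0$, the probability of reaching $1+\eta$ before triggering tends to zero. The expected cost of poll $k$ is therefore at most $\theta^2(\bar F(u_k)+o(1))/2$.

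By (18), for a sufficiently large fixed $M$, the contribution exceeds this cost by at least $c\theta^2$, with $c>0$ independent of $k$ and of small $a$. There are at least $K/(2M\theta)$ windows. Since $\omega\ge\theta$,

$$\omega_j+Kv_j\le\omega-K\,\mathbb EY+a\,\mathbb E\#\{k:u_k\le\tau\}\le(1-c')\theta$$

for some $c'>0$ and all small $a$. Use the threshold rule in the other classes. Then (17) gives $\kappa^+\le1-c'\nu_j<1$. ∎

## References

[1] Z. Jiang, S. Zhou, Z. Niu, and Y. Cheng, "A unified sampling and scheduling approach for status update in multiaccess wireless networks," arXiv:1812.05215, 2018.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

[4] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

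[5] M. Rabi and K. H. Johansson, "Scheduling packets for event-triggered control," in *Proc. ECC*, 2009.

[6] R. Blind and F. Allgöwer, "On time-triggered and event-based control of integrator systems over a shared communication system," *Math. Control Signals Syst.*, 2013.

[7] A. Molin and S. Hirche, "A bi-level approach for the design of event-triggered control systems over a shared network," *Discrete Event Dyn. Syst.*, 2014.

[8] T. Z. Ornee and Y. Sun, "Remote estimation of Gauss-Markov processes over multiple channels: A Whittle index policy," arXiv:2305.04809, 2023.

[9] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652, 2020.

[10] A. M. Bedewy, Y. Sun, R. Singh, and N. B. Shroff, "Optimizing information freshness using low-power status updates via sleep-wake scheduling," arXiv:1910.00205, 2019.

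[11] V. Tripathi, N. Jones, and E. Modiano, "Fresh-CSMA: A distributed protocol for minimizing age of information," arXiv:2212.03087, 2022.

[12] D. Bertsekas and R. Gallager, *Data Networks*, 2nd ed. Prentice Hall, 1992.

[13] M. L. Molle, "On the capacity of infinite population multiple access protocols," *IEEE Trans. Inf. Theory*, vol. 28, no. 3, 1982.

[14] J. Crank and R. S. Gupta, "A moving boundary problem arising from the diffusion of oxygen in absorbing tissue," *J. Inst. Math. Appl.*, vol. 10, 1972.

[15] G. Peskir and A. Shiryaev, *Optimal Stopping and Free-Boundary Problems*. Birkhäuser, 2006.

[16] A. Bensoussan and J.-L. Lions, *Applications of Variational Inequalities in Stochastic Control*. North-Holland, 1982.

[17] S. Angenent, "The zero set of a solution of a parabolic equation," *J. Reine Angew. Math.*, vol. 390, 1988.

[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.

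[19] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.
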